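\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Norm}[2]{\| #1 \|_{\mathrm{#2}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cas}{cas}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{On the error curves of low-rank approximation\\ in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which curves can appear when the maximum-norm distance from a matrix to the rank-$r$ matrices is plotted against $r$. For $n \times n$ matrices, they are the error curves of the Frobenius norm up to a factor of order $\log(n)$: the squared distance is always convex in $r$ up to $\log^2(n)$, and every Frobenius curve occurs up to an absolute constant. The logarithm is optimal, and we find the optimal factor for every rectangular size. At the end of the curve no logarithm is needed: for every square matrix, the distance decays at least as fast as $\sqrt{n-r}$. The main tool is an extension of Grothendieck's inequality to higher corank.
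\end{abstract}

\noindent Keywords: low-rank approximation, maximum norm, Grothendieck's inequality, Hilbert numbers

\section{Introduction}

The errors of low-rank approximation in the Frobenius norm cannot depend on the rank in an arbitrary way. For $X \in \Real^{m \times n}$ with singular values $\sigma_1 \geq \sigma_2 \geq \ldots$, the Eckart--Young theorem gives
\begin{equation*}
    f_r(X) = \min_{\rank(Y) \leq r} \Norm{X - Y}{F} = \Big( \sum_{l > r} \sigma_l^2 \Big)^{1/2}, \quad 0 \leq r \leq \min\{m,n\}.
\end{equation*}
Hence a nonnegative sequence is a Frobenius error curve if and only if it ends with zero and its square is convex. The spectral norm is different: every nonincreasing sequence that ends with zero is an error curve. We ask the same question about the maximum norm,
\begin{equation*}
    d_r(X) = \min_{\rank(Y) \leq r} \Norm{X - Y}{\max}, \quad \Norm{X}{\max} = \max_{i,j} |X(i,j)|.
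\end{equation*}
\textit{Which sequences $d_0(X), d_1(X), \ldots$ can occur?}

The question comes from the experiments of Budzinskiy \cite{budzinskiy}, who plotted numerical estimates of these sequences. As $r$ approaches $n$, the plots bend down like $\sqrt{n-r}$ for the identity matrix and like $n - r$ for random uniform matrices. One would like to know whether every matrix has such a bend, or whether the error can stay flat and then collapse.

The usual upper bounds estimate $d_r(X)$ for one rank at a time. They use a singular value of $X$ \cite{osinsky}, or a norm of $X$ and its coherences \cite{alsv, alonklartag, udell, budzinskiy}. For operators between infinite-dimensional Banach spaces, the errors can decay at any prescribed rate, up to constant factors in both the error and the rank \cite{oikhberg}. A constant factor in the rank, however, erases the difference between a bend and a collapse.

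To compare different ranks, we need a quantity that also bounds the distance from below. Write $D_p = \mathrm{diag}(p)$ and set
\begin{equation*}
    h_r(X) = \max_{p,q} \sigma_{r+1}\big(D_p^{1/2} X D_q^{1/2}\big), \quad w_r(X) = \max_{p,q} f_r\big(D_p^{1/2} X D_q^{1/2}\big),
\end{equation*}
where $p \in \Real^m$ and $q \in \Real^n$ are probability vectors. Since $\Norm{D_p^{1/2} R D_q^{1/2}}{F} \leq \Norm{R}{\max}$ for all $R$,
\begin{equation}
\label{eq:lower}
    \sqrt{r - a + 1} \cdot h_r(X) \leq w_a(X) \leq d_a(X), \quad 0 \leq a \leq r < \min\{m,n\}.
\end{equation}
Within a factor of $\pi/2$, the $h_r(X)$ are the Hilbert numbers of $X : \ell_1^n \to \ell_\infty^m$ \cite[Lemma~11]{ullrich}. The closest earlier results that we know are two inequalities in the opposite direction. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\begin{theorem}[{see \cite[Section~1 and Theorem~4]{ullrich}}]
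\label{theorem:ullrich}
For every $X \in \Real^{m \times n}$ and $r < \min\{m,n\}$, we have $d_r(X) \leq C (r+1) h_r(X)$.
\end{theorem}

\noindent The factor cannot be improved as a function of $r$ alone \cite[Lemma~5]{ullrich}, and it is too large to be compensated by the square root in \eqref{eq:lower}. The second inequality has no such factor, but it concerns a single rank.

\begin{theorem}[{Grothendieck, see \cite{pisier2012}}]
\label{theorem:grothendieck}
For every invertible $X \in \Real^{n \times n}$, we have $d_{n-1}(X) \leq C h_{n-1}(X)$.
\end{theorem}

\noindent This is the factorization form of Grothendieck's inequality for $X^{-1}$. Indeed, $1/d_{n-1}(X)$ is the $\ell_\infty \to \ell_1$ norm of $X^{-1}$ \cite{poljak}, and $1/h_{n-1}(X) = \inf_{p,q} \Norm{D_q^{-1/2} X^{-1} D_p^{-1/2}}{2}$.

\subsection{Contributions and outline}

We answer the question up to the factor
\begin{equation*}
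    \Lambda_{m,n} = \sqrt{\log(m) \log\Big(1 + \frac{n}{\log(m)}\Big)}, \quad m \geq n \geq 2,
\end{equation*}
which is of order $\log(n)$ for square matrices. Theorem~\ref{theorem:convex} shows that for every $X \in \Real^{m \times n}$ there is a matrix $M$ of the same size such that
\begin{equation*}
    f_r(M) \leq d_r(X) \leq C \Lambda_{m,n} f_r(M) \quad \text{for all } r.
\end{equation*}
By Theorem~\ref{theorem:sharp}, this factor has the optimal order for all $m$ and $n$. Conversely, by Theorem~\ref{theorem:converse}, every Frobenius error curve is a maximum-norm error curve up to an absolute constant. The bend seen in \cite{budzinskiy} is universal: according to Corollary~\ref{corollary:sqrt}, every $n \times n$ matrix satisfies
\begin{equation*}
    \frac{d_r(X)}{\sqrt{n-r}} \leq C \frac{d_a(X)}{\sqrt{n-a}}, \quad 0 \leq a < r < n.
\end{equation*}

The upper bounds follow from Theorem~\ref{theorem:main}, which extends Theorem~\ref{theorem:grothendieck} to all sizes and ranks. For $X$ of rank $k$, it replaces the factor $r+1$ of Theorem~\ref{theorem:ullrich} with $\sqrt{k-r}$. The price is a shift of the index by a fraction of $k - r$, and logarithms that vanish for invertible matrices.

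In Section~\ref{sec:scaling}, we show that every matrix becomes incoherent, in a weak sense, after its rows and columns are rescaled. In Section~\ref{sec:clipping}, we clip Gaussian vectors without leaving a given subspace. We combine the two steps in Section~\ref{sec:main} to prove Theorem~\ref{theorem:main}, and we describe the error curves in Section~\ref{sec:curves}.

\section{Incoherence based on diagonal scaling}
\label{sec:scaling}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{A}_{2,\infty}$ for the largest Euclidean norm of a row of $A$. Let $\Theta \in \Real^{k \times k}$ be a diagonal matrix with entries in $[0,1]$ and trace $N \geq 1$. We call $A \in \Real^{m \times k}$, $m \geq k$, \textit{$\Theta$-incoherent} if
\begin{itemize}
    \item $\norm{A \Theta^{1/2}}_{2,\infty}^2 \leq 4N$, and
    \item for some positive probability vector $p$, at most $N$ of the $k$ singular values of $D_p^{1/2} A$ are smaller than one.
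\end{itemize}
For example, if $\Theta = I_k$ and $A / \sqrt{m}$ has orthonormal columns, this means that the coherence of the column space, as used in \cite{budzinskiy}, is at most four.

The next lemma produces such factors for an arbitrary matrix. Choosing weights by maximizing a log-determinant is an idea of Kiefer and Wolfowitz \cite{kiefer} and of Lewis \cite{lewis}. We truncate the logarithm so that only the small singular values contribute.

\begin{lemma}
\label{lemma:scaling}
Let $X \in \Real^{m \times n}$ have rank $k$, let $1 \leq t \leq k$ and assume that $h_{k-t}(X) = 1$. Then there exist $\Theta$ with trace $N \geq t$ and $\Theta$-incoherent $A \in \Real^{m \times k}$ and $B \in \Real^{n \times k}$ such that $X = A B^T$.
\end{lemma}
\begin{proof}
Let $\theta(x) = \min\{1, \max\{0, 2 - x\}\}$ and $\varphi(x) = \int_1^x \theta(u) u^{-1} du$. The function $\varphi$ is continuously differentiable and bounded above on $(0,\infty)$. For positive probability vectors, define
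\begin{equation*}
    \Phi(p,q) = \sum_{l = 1}^k \varphi\Big( \sigma_l^2\big(D_p^{1/2} X D_q^{1/2}\big) \Big) + \frac{1}{m} \sum_{i=1}^m \log(p_i) + \frac{1}{n} \sum_{j=1}^n \log(q_j).
\end{equation*}
It tends to $-\infty$ at the boundary and so has a maximizer $(p,q)$. The thin singular value decomposition of $D_p^{1/2} X D_q^{1/2}$ gives
\begin{equation*}
    X = U \Sigma V^T, \quad U^T D_p U = V^T D_q V = I_k.
\end{equation*}
Set $\Theta = \theta(\Sigma^2)$, $A = U \Sigma$ and $B = V$. Each diagonal entry of $\Sigma$ that does not exceed one adds one to $N = \tr(\Theta)$, and there are at least $t$ such entries because $h_{k-t}(X) = 1$. Thus $N \geq t$, and $A$ satisfies the second condition of incoherence. So does $B$, since $D_q^{1/2} B$ has orthonormal columns.

If we replace $p$ with $p'$, the first sum in $\Phi$ becomes $\tr \varphi(\Sigma U^T D_{p'} U \Sigma)$. The gradient of $S \mapsto \tr \varphi(S)$ on positive definite matrices is $\varphi'(S)$, and $\Sigma \varphi'(\Sigma^2) \Sigma = \Theta$. With $u_i^T$ denoting the rows of $U$, the Lagrange conditions at the maximizer read
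\begin{equation*}
    u_i^T \Theta u_i + \frac{1}{m p_i} = \lambda, \quad i = 1, \ldots, m.
\end{equation*}
Multiplying by $p_i$ and summing, we find $\lambda = N + 1 \leq 2N$. Hence $\norm{U \Theta^{1/2}}_{2,\infty}^2 \leq 2N$, and the same holds for $V$. The first condition of incoherence follows since $x \theta(x) \leq 2 \theta(x)$.
\end{proof}

\section{Clipping based on the Borsuk--Ulam theorem}
\label{sec:clipping}

In \cite{budzinskiy}, incoherent factors are compressed with a random matrix and the entries are controlled with a union bound. The resulting $\log(mn)$ is too large for our purposes. We clip the large entries instead, as in the truncation proof of Grothendieck's inequality \cite[Section~3.5]{vershynin}. Clipping moves a vector out of the column space, and the task of this section is to bring it back.

Below, $g$ is a standard Gaussian vector of suitable dimension. We use Gaussian concentration: if $\psi$ is $L$-Lipschitz, then $\psi(g) - \E \psi(g)$ has variance at most $L^2$ and sub-Gaussian norm at most $CL$. We also need two classical theorems. The first is the low $M^*$ estimate for the Gaussian width $\omega(T) = \E \sup_{x \in T} g^T x$.

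\begin{theorem}[{\cite{pajor}, \cite[Section~9.4]{vershynin}}]
\label{theorem:mstar}
There is an absolute constant $C_0 \geq 1$ such that for every compact convex set $T = -T \subset \Real^\ell$ and every real $\kappa > 0$ there exists a subspace $H$ of codimension at most $\kappa$ with $\norm{x} \leq C_0 \omega(T) / \sqrt{\kappa}$ for all $x \in T \cap H$.
\end{theorem}

\noindent The estimate is usually stated for integer $\kappa$. For $\kappa \geq 1$ we round down, and for $\kappa < 1$ we take $H = \Real^\ell$ and use $\omega(T) \geq \sqrt{2/\pi} \norm{x}$.

\begin{theorem}[{\cite{lewis}}]
\label{theorem:lewis}
Every subspace of $\Real^m$ of dimension $\nu \geq 1$ is the range of $D_\mu Q$ for some probability vector $\mu$ and some $Q \in \Real^{m \times \nu}$ with $Q^T D_\mu Q = I_\nu$ and $\norm{Q}_{2,\infty} \leq \sqrt{\nu}$.
\end{theorem}

Our first lemma restores all but a few of the linear constraints that define a subspace. It is a form of a known estimate for Euclidean sections of subspaces of $L_1$ \cite{milmanpisier}. The use of Euclidean annihilators in Grothendieck-type theorems goes back to Kislyakov \cite{kislyakov} and Pisier \cite{pisier1978}.

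\begin{lemma}
\label{lemma:correction}
Let $E \subset \Real^m$ be a subspace of dimension at most $\nu$, let $0 < \kappa \leq \nu$ and $\rho = 10 C_0^2 \nu / \kappa$. There exist a probability vector $\mu$ and a subspace $E_1 \subset E$ of codimension at most $\kappa$ in $E$ with the following property. For every $R \in \Real^{m \times \ell}$ there is $R' \in \Real^{m \times \ell}$ such that the columns of $R' - R$ are orthogonal to $E_1$ and
\begin{equation*}
    \norm{R'}_{2,\infty} \leq \rho \Norm{D_\mu^{1/2} R}{F}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $E \neq \{0\}$. Take $\mu$ and $Q$ from Theorem~\ref{theorem:lewis} and let
\begin{equation*}
    T = \{ x : \norm{x} \leq \rho, \ \norm{D_\mu Q x}_1 \leq 1 \}.
\end{equation*}
Split the sum $g^T x = \sum_i \mu_i (Qg)_i (Qx)_i$ according to whether $|(Qg)_i| \leq \sqrt{\rho \nu}$. For $x \in T$, the terms where this holds contribute at most $\sqrt{\rho \nu}$. To the others we apply the Cauchy--Schwarz inequality and $\E (Qg)_i^4 \leq 3\nu^2$. This gives
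\begin{equation*}
    \omega(T) \leq \sqrt{\rho \nu} + \rho \sqrt{3\nu^2 / (\rho \nu)} \leq 3 \sqrt{\rho \nu}.
\end{equation*}
As $3 C_0 \sqrt{\rho \nu / \kappa} < \rho$, the subspace $H$ of Theorem~\ref{theorem:mstar} contains no point of $T$ of norm $\rho$. By homogeneity, $\norm{x} \leq \rho \norm{D_\mu Q x}_1$ on $H$. Set $E_1 = D_\mu Q H$. For a column $y$ of $R$ and $z = D_\mu Q x$ with $x \in H$,
\begin{equation*}
    |y^T z| \leq \norm{D_\mu^{1/2} y} \cdot \norm{x} \leq \rho \norm{D_\mu^{1/2} y} \cdot \norm{z}_1.
\end{equation*}
The Hahn--Banach theorem provides $y'$ with $y' - y \perp E_1$ and $\norm{y'}_\infty \leq \rho \norm{D_\mu^{1/2} y}$. We take these vectors as the columns of $R'$.
\end{proof}

The second lemma shows that the remaining constraints cost little on average. The estimate of the increments in its proof is due to Schechtman \cite{schechtman}.

\begin{lemma}
\label{lemma:section}
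In a finite-dimensional Euclidean space, let $\mathcal{C} = -\mathcal{C}$ be a nonempty closed convex set, $\mathcal{L}$ a subspace of codimension $j$, and $\gamma$ a centered Gaussian vector whose covariance has spectral norm at most one. Then
\begin{equation*}
    \E \dist(\gamma, \mathcal{C} \cap \mathcal{L}) \leq \E \dist(\gamma, \mathcal{C}) + C \sqrt{j}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $j \geq 1$, let the columns of $\Gamma$ be $j+1$ independent copies of $\gamma$, and let $\psi$ be $1$-Lipschitz. For $x$ and $y$ on the unit sphere $\mathbb{S}^j \subset \Real^{j+1}$, the vectors $u = \Gamma(x+y)/2$ and $v = \Gamma(x-y)/2$ are independent, since $x + y \perp x - y$. Given $u$, the increment
\begin{equation*}
    \psi(\Gamma x) - \psi(\Gamma y) = \psi(u+v) - \psi(u-v)
\end{equation*}
is distributed as an odd $\norm{x-y}$-Lipschitz function of a standard Gaussian vector. It is therefore centered, with sub-Gaussian norm at most $C \norm{x-y}$. Each $\Gamma x$ is distributed as $\gamma$, so Dudley's inequality \cite[Section~8.1]{vershynin} and concentration at one fixed point give
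\begin{equation}
\label{eq:uniform}
    \E \max_{x \in \mathbb{S}^j} | \psi(\Gamma x) - \E \psi(\gamma) | \leq C \sqrt{j}.
\end{equation}

Let $\psi_1 = \dist(\cdot, \mathcal{C})$ and $\psi_2 = \dist(\cdot, \mathcal{C} \cap \mathcal{L})$, and denote Euclidean projections by $\Pi$. For every realization of $\Gamma$, the map $x \mapsto \Pi_{\mathcal{L}^\perp} \Pi_{\mathcal{C}}(\Gamma x)$ is continuous and odd, and it sends $\mathbb{S}^j$ to a $j$-dimensional space. By the Borsuk--Ulam theorem it vanishes at some $x$, and there $\psi_1(\Gamma x) = \psi_2(\Gamma x)$. Consequently,
\begin{equation*}
    \E \psi_2(\gamma) - \E \psi_1(\gamma) \leq \sum_{i = 1}^2 \max_{x \in \mathbb{S}^j} | \psi_i(\Gamma x) - \E \psi_i(\gamma) |.
\end{equation*}
Take expectations and apply \eqref{eq:uniform}.
\end{proof}

\begin{lemma}
\label{lemma:clipping}
Let $A \in \Real^{m \times k}$ be $\Theta$-incoherent, $N = \tr(\Theta)$ and $\delta \in (0,1]$. Let $\Gamma \in \Real^{k \times \ell}$ have independent $\mathcal{N}(0,\Theta)$ columns. Then
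\begin{equation*}
    \E \min\big\{ \Norm{\Gamma - Z}{F} : \norm{AZ}_{2,\infty} \leq K \sqrt{N} \big\} \leq \delta \sqrt{N \ell}, \quad K = C \sqrt{\ell + \log\frac{m-k+N}{\delta N}}.
\end{equation*}
\end{lemma}
\begin{proof}
Take $p$ from the definition of incoherence. Let $S \subset \Real^k$ be spanned by the right singular vectors of $D_p^{1/2} A$ whose singular values are at least one. Then $E = (AS)^\perp$ has dimension at most $\nu = m - k + N$. We apply Lemma~\ref{lemma:correction} with $\kappa = c \delta^2 N$, where $c \leq 1$ is chosen below, and obtain $\rho$, $\mu$ and $E_1$.

Form $R$ from $A\Gamma$ by replacing with zero every row of norm at most $\tau \sqrt{N}$. Each row of $A \Gamma$ is distributed as a multiple of $g \in \Real^\ell$ with coefficient at most $2\sqrt{N}$. Since $\E \norm{g}^4 \leq 3 \ell^2$ and $\E \exp(\norm{g}^2/4) = 2^{\ell/2}$, the expected squared norm of each row of $R$ is at most
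\begin{equation*}
    4N \sqrt{3 \ell^2 \Pr\{ \norm{g} > \tau/2 \}} \leq 7 N \ell \, 2^{\ell/4} e^{-\tau^2/32} \leq N \Big( \frac{\delta}{8\rho} \Big)^2
\end{equation*}
for $\tau^2 = C (\ell + \log(\rho/\delta))$. We have $\tau + 1 \leq K$ if the constant in $K$ is large enough. The random variable $\zeta = \rho \Norm{D_\mu^{1/2} R}{F}$ satisfies $\E \zeta^2 \leq N \delta^2 / 64$, and hence $\Pr\{ \zeta > \sqrt{N} \} \leq \delta^2/64$.

Equip the pairs $(Z,W) \in \Real^{k \times \ell} \times \Real^{m \times \ell}$ with the Euclidean norm $(\Norm{Z}{F}^2 + \Norm{D_p^{1/2} W}{F}^2)^{1/2}$ and define
\begin{align*}
    \mathcal{C} &= \{ (Z,W) : \norm{AZ + W}_{2,\infty} \leq K \sqrt{N}, \text{ the columns of $W$ are orthogonal to } E_1 \}, \\
    \mathcal{L} &= \{ (Z,W) : \text{the columns of $W$ are orthogonal to } E \cap E_1^\perp \},
\end{align*}
where orthogonality in $\Real^m$ is the standard one. Let $R'$ be given by Lemma~\ref{lemma:correction}, so that $\norm{R'}_{2,\infty} \leq \zeta$. If $\zeta \leq \sqrt{N}$, then $(\Gamma, R' - R) \in \mathcal{C}$. Otherwise we use $(0,0) \in \mathcal{C}$. As $\E \Norm{\Gamma}{F}^2 = N\ell$, we get
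\begin{equation*}
    \E \dist\big( (\Gamma,0), \mathcal{C} \big) \leq \E \Norm{D_p^{1/2} R}{F} + \E \zeta + \frac{\delta}{8} \sqrt{N\ell} \leq \frac{3\delta}{8} \sqrt{N\ell}.
\end{equation*}
The codimension of $\mathcal{L}$ is at most $\kappa \ell = c \delta^2 N \ell$. For small enough $c$, Lemma~\ref{lemma:section} yields
\begin{equation*}
    \E \dist\big( (\Gamma,0), \mathcal{C} \cap \mathcal{L} \big) \leq \frac{\delta}{2} \sqrt{N\ell}.
\end{equation*}
Finally, let $(Z,W) \in \mathcal{C} \cap \mathcal{L}$. The columns of $W$ lie in $E^\perp = AS$, so $W = AZ'$ with $\Norm{Z'}{F} \leq \Norm{D_p^{1/2} W}{F}$. Then $\norm{A(Z + Z')}_{2,\infty} \leq K \sqrt{N}$, and $\Norm{\Gamma - Z - Z'}{F}$ is at most $\sqrt{2}$ times the distance from $(\Gamma,0)$ to $(Z,W)$.
\end{proof}

\section{Grothendieck's inequality in higher corank}
\label{sec:main}

To use Lemma~\ref{lemma:clipping}, we must know that a small perturbation of $\Gamma$ retains many large singular values.

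\begin{lemma}
\label{lemma:tail}
Let $\Theta$, $N$ and $\Gamma$ be as in Lemma~\ref{lemma:clipping} and let $\varepsilon \in (0,1]$. If an integer $j \geq 1$ satisfies $j - 1 \leq (1 - \varepsilon/2) N$ and $\ell \geq 16 j / \varepsilon$, then $\E f_{j-1}(\Gamma) \geq \frac{1}{4} \sqrt{\varepsilon N \ell}$.
\end{lemma}
\begin{proof}
The matrix $G = \Gamma^T \Gamma$ has $\E \tr(G) = N \ell$ and
\begin{equation*}
    \E \tr(G^2) = \ell N^2 + \ell(\ell+1) \tr(\Theta^2) \leq N^2 \ell^2 \Big( \frac{2}{\ell} + \frac{1}{N} \Big).
\end{equation*}
Its $j-1$ largest eigenvalues sum to at most $\sqrt{(j-1) \tr(G^2)}$. Therefore,
\begin{equation*}
    \E f_{j-1}^2(\Gamma) \geq N\ell \big( 1 - \sqrt{1 - \varepsilon/4} \big) \geq \varepsilon N \ell / 8.
\end{equation*}
The function $f_{j-1}$ is $1$-Lipschitz in the Frobenius norm, so the variance of $f_{j-1}(\Gamma)$ is at most $1 \leq \varepsilon N \ell / 16$. Subtracting it proves the claim.
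\end{proof}

\begin{theorem}
\label{theorem:main}
Let $X \in \Real^{m \times n}$ have rank $k$. For all integers $1 \leq s \leq t \leq k$,
\begin{equation*}
    d_{k-s}(X) \leq C \Big( \frac{t}{t-s+1} \Big)^3 \sqrt{\Big( s + \log\frac{m-k+t}{t} \Big) \Big( 1 + \log\frac{n-k+t}{t} \Big)} \cdot h_{k-t}(X).
\end{equation*}
\end{theorem}
\begin{proof}
We look for a subspace of codimension at most $k - s$ on which $X : \ell_1^n \to \ell_\infty^m$ has small norm. Normalize $h_{k-t}(X) = 1$ and take $X = AB^T$, $\Theta$ and $N \geq t$ from Lemma~\ref{lemma:scaling}. Set
\begin{equation*}
    \varepsilon = \frac{t-s+1}{t}, \quad \kappa = \frac{\varepsilon s}{2}, \quad j = s + \lfloor \kappa \rfloor, \quad \ell = \Big\lceil \frac{24 s}{\varepsilon} \Big\rceil, \quad \delta = \frac{\varepsilon^{3/2}}{200 C_0}.
\end{equation*}
Since $s - 1 = (1-\varepsilon) t$ and $j \leq 3s/2$, the assumptions of Lemma~\ref{lemma:tail} hold. Also, $\ell / \kappa \leq 50 / \varepsilon^2$. We apply Lemma~\ref{lemma:clipping} to $A$ with $\ell$ columns and to $B$ with one column. The corresponding values of $K$ satisfy
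\begin{equation}
\label{eq:K}
    K_A^2 \leq \frac{C}{\varepsilon} \Big( s + \log\frac{m-k+t}{t} \Big), \quad K_B^2 \leq \frac{C}{\varepsilon} \Big( 1 + \log\frac{n-k+t}{t} \Big).
\end{equation}

Consider the symmetric convex sets
\begin{equation*}
    \mathcal{V} = \{ v \in \Real^k : \norm{Bv}_\infty \leq K_B \sqrt{N} \}, \quad T = \{ y \in \Real^k : \norm{y} \leq 1, \ y^T v \leq \delta \sqrt{N} \text{ for all } v \in \mathcal{V} \}.
\end{equation*}
For $\gamma \sim \mathcal{N}(0,\Theta)$, we have
\begin{equation*}
    \E \sup_{y \in T} y^T \gamma \leq \delta \sqrt{N} + \E \dist(\gamma, \mathcal{V}) \leq 2 \delta \sqrt{N}.
\end{equation*}
Let $Z$ be the matrix nearest to $\Gamma \in \Real^{k \times \ell}$ subject to $\norm{AZ}_{2,\infty} \leq K_A \sqrt{N}$, so that $\E \Norm{Z - \Gamma}{F} \leq \delta \sqrt{N \ell}$. If $g \in \Real^\ell$ is independent of $\Gamma$, then $\Gamma g$ is conditionally distributed as $\norm{g} \gamma$. Hence
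\begin{equation*}
    \E \omega(Z^T T) \leq \E \sup_{y \in T} y^T \Gamma g + \E \norm{(Z - \Gamma) g} \leq 3 \delta \sqrt{N \ell}.
\end{equation*}
On the other hand, Lemma~\ref{lemma:tail} gives
\begin{equation*}
    \E \sigma_j(Z) \geq \frac{\E f_{j-1}(Z)}{\sqrt{\ell}} \geq \Big( \frac{\sqrt{\varepsilon}}{4} - \delta \Big) \sqrt{N}.
\end{equation*}
By the choice of $\delta$, we have $\delta + 3 C_0 \delta \sqrt{\ell/\kappa} \leq 23 C_0 \delta / \varepsilon \leq \sqrt{\varepsilon}/8$. We can thus fix a realization of $Z$ with
\begin{equation}
\label{eq:realization}
    \sigma_j(Z) \geq \frac{C_0 \omega(Z^T T)}{\sqrt{\kappa}} + \frac{\sqrt{\varepsilon N}}{8}.
\end{equation}

Let $H_1 \subset \Real^k$ be spanned by the $j$ leading left singular vectors of $Z$, and let $H_2 \subset \Real^\ell$ be the subspace of Theorem~\ref{theorem:mstar} for the set $Z^T T$. Then
\begin{equation*}
    H = \{ y \in H_1 : Z^T y \in H_2 \}
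\end{equation*}
has dimension at least $j - \lfloor \kappa \rfloor = s$. A unit vector $y \in H$ satisfies $\norm{Z^T y} \geq \sigma_j(Z)$, so it cannot belong to $T$ by \eqref{eq:realization}. This means that
\begin{equation}
\label{eq:norming}
    \delta \sqrt{N} \norm{y} \leq \sup_{v \in \mathcal{V}} y^T v, \quad y \in H.
\end{equation}

The subspace $F = \{ x \in \Real^n : B^T x \in H \}$ has codimension at most $k - s$. Let $x \in F$ and $y = B^T x$. Since $y^T v = x^T B v$, inequality \eqref{eq:norming} implies $\norm{y} \leq K_B \norm{x}_1 / \delta$. Since $y \in H_1$, we can write $y = Zz$ with $\norm{z} \leq \norm{y} / \sigma_j(Z) \leq 8 \norm{y} / \sqrt{\varepsilon N}$. Altogether,
\begin{equation*}
    \norm{Xx}_\infty = \norm{AZz}_\infty \leq K_A \sqrt{N} \norm{z} \leq \frac{8 K_A K_B}{\delta \sqrt{\varepsilon}} \norm{x}_1, \quad x \in F.
\end{equation*}
Applying the Hahn--Banach theorem to each row, we obtain a matrix $R$ that agrees with $X$ on $F$ and has $\Norm{R}{\max} \leq C \varepsilon^{-2} K_A K_B$. The matrix $X - R$ vanishes on $F$, so its rank is at most $k - s$. The theorem now follows from \eqref{eq:K}.
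\end{proof}

Theorem~\ref{theorem:grothendieck} is the case $m = n = k$ and $s = t = 1$. For square matrices and higher corank, Theorem~\ref{theorem:main} compares the maximum-norm distance with the worst weighted Frobenius distance.

\begin{corollary}
\label{corollary:weighted}
For every $X \in \Real^{n \times n}$ and $0 \leq a < r < n$,
\begin{equation*}
    w_r(X) \leq d_r(X) \leq C \Big( \frac{n-a}{r-a} \Big)^{7/2} w_a(X).
\end{equation*}
\end{corollary}
\begin{proof}
By continuity, we may assume that $X$ is invertible. Let $r' = \lfloor (a+r)/2 \rfloor$. Use Theorem~\ref{theorem:main} with $s = n - r$ and $t = n - r'$, and bound $h_{r'}(X)$ with \eqref{eq:lower}. Both $r - r' + 1$ and $r' - a + 1$ are at least $(r-a)/2$, while $s \leq t \leq n - a$.
\end{proof}

\begin{remark}
Some gap between $a$ and $r$ is necessary for a constant factor. The singular values of $D_p^{1/2} D_q^{1/2}$ sum to at most one, so $w_r(I_n) \leq (r+1)^{-1/2}$. Yet $d_r(I_n) \geq 1/3$ for $r \leq c \log(n)$ \cite[Lemma~5]{ullrich}.
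\end{remark}

\section{Error curves}
\label{sec:curves}

\subsection{Arbitrary matrices}

Convexity is a relation between three points of a curve, so we begin with an inequality for three ranks. It makes no assumption on the rank of $X$.

\begin{theorem}
\label{theorem:three}
For every $X \in \Real^{m \times n}$ and $0 \leq a < r < b \leq \min\{m,n\}$,
\begin{equation*}
    d_r(X) \leq d_b(X) + C \sqrt{\frac{1}{b-a} \Big( b - r + \log\frac{m-a}{b-a} \Big) \Big( 1 + \log\frac{n-a}{b-a} \Big)} \cdot d_a(X).
\end{equation*}
\end{theorem}
\begin{proof}
Denote the square root by $\eta$. If $b - r > (b-a)/4$, then $\eta \geq 1/2$ and the claim follows from $d_r(X) \leq d_a(X)$. Otherwise, $s = b - r$ and $t = \lceil (b-a)/2 \rceil$ satisfy
\begin{equation*}
    s \leq \frac{t}{2}, \quad (b-t) - a + 1 \geq \frac{b-a}{2}, \quad \frac{m-b+t}{t} \leq 2 \, \frac{m-a}{b-a}, \quad \frac{n-b+t}{t} \leq 2 \, \frac{n-a}{b-a}.
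\end{equation*}
For every $Y$ of rank exactly $b$, Theorem~\ref{theorem:main} and \eqref{eq:lower} therefore give $d_r(Y) \leq C \eta \, d_a(Y)$. By the triangle inequality,
\begin{equation*}
    d_r(X) \leq \Norm{X-Y}{\max} + C \eta \big( d_a(X) + \Norm{X-Y}{\max} \big).
\end{equation*}
Matrices of rank $b$ are dense among those of rank at most $b$, so we can let $\Norm{X-Y}{\max}$ tend to $d_b(X) \leq d_a(X)$.
\end{proof}

When $b = m = n$, the first term and both logarithms vanish.

\begin{corollary}
\label{corollary:sqrt}
For every $X \in \Real^{n \times n}$ and $0 \leq a < r < n$,
\begin{equation*}
    d_r(X) \leq C \sqrt{\frac{n-r}{n-a}} \cdot d_a(X).
\end{equation*}
\end{corollary}

\begin{theorem}
\label{theorem:convex}
Let $m \geq n \geq 2$. For every $X \in \Real^{m \times n}$ there exists $M \in \Real^{m \times n}$ such that
\begin{equation*}
    f_r(M) \leq d_r(X) \leq C \Lambda_{m,n} f_r(M), \quad 0 \leq r \leq n.
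\end{equation*}
\end{theorem}
\begin{proof}
Write $d_r = d_r(X)$ and let $\phi$ be the greatest convex minorant of $r \mapsto d_r^2$ on $\{0, \ldots, n\}$. It is nonnegative and vanishes at $n$, so the differences $\phi(l-1) - \phi(l)$ are nonnegative and nonincreasing. Let $M$ have them as its squared singular values. Then $f_r^2(M) = \phi(r) \leq d_r^2$.

For the upper bound, note first that
\begin{equation}
\label{eq:Lambda}
    \Lambda_{m,n}^2 \geq \log(2) \min\{ n, \log(m) \} \geq \log^2(2).
\end{equation}
This settles the case $\phi(r) = d_r^2$. Otherwise, there are $a < r < b$ with
\begin{equation*}
    \phi(r) = \frac{b-r}{b-a} d_a^2 + \frac{r-a}{b-a} d_b^2 \geq \max\Big\{ \frac{b-r}{b-a} d_a^2, \ d_b^2 \Big\}.
\end{equation*}
If $b - a \leq \log(m)$, then $d_r^2 \leq d_a^2 \leq (b-a) \phi(r) \leq C \Lambda_{m,n}^2 \phi(r)$ by \eqref{eq:Lambda}. If $b - a > \log(m)$, then also $n > \log(m)$. Using $b - r + \log(m) \leq 3 (b-r) \log(m)$ in Theorem~\ref{theorem:three}, we get
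\begin{equation*}
    d_r \leq \bigg( 1 + C \sqrt{\log(m) \Big( 1 + \log\frac{n}{\log(m)} \Big)} \bigg) \sqrt{\phi(r)} \leq C \Lambda_{m,n} \sqrt{\phi(r)}. \qedhere
\end{equation*}
\end{proof}

\subsection{Matrices of polytopes}

To show that $\Lambda_{m,n}$ cannot be reduced, we exhibit an error curve that is flat for a long time and then drops to zero. Let $P = -P \subset \Real^k$ be a $k$-dimensional polytope with vertices $v_j$ and facet inequalities $u_i^T z \leq 1$. Define $X_P(i,j) = u_i^T v_j$, padded with zero rows and columns if a larger size is needed.

\begin{lemma}
\label{lemma:polytope}
We have $d_0(X_P) = \cdots = d_{k-1}(X_P) = 1$ and $d_k(X_P) = 0$.
\end{lemma}
\begin{proof}
Clearly, $\Norm{X_P}{\max} = 1$ and $\rank(X_P) = k$. Let $\rank(Y) < k$. By the theorem of Krein, Krasnosel'skii and Milman \cite[Lemma~IV.2.3]{kato}, a subspace of a normed space contains a unit vector at distance one from any given subspace of smaller finite dimension. So the range of $X_P$ contains $y$ with $\norm{y}_\infty = 1$ at $\ell_\infty$-distance one from the range of $Y$. Writing $y_i = u_i^T z$, we see that $z \in P$. Hence $y = X_P x$ for a probability vector $x$, and $1 \leq \norm{(X_P - Y) x}_\infty \leq \Norm{X_P - Y}{\max}$.
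\end{proof}

\begin{remark}
If $P$ has $m$ facets and $n$ vertices, Theorem~\ref{theorem:three} with $(a,r,b) = (0,k-1,k)$ gives $k \leq C \log(m) \log(n)$. This is the inequality of Figiel, Lindenstrauss and Milman \cite{flm}. The polytopes below are Hanner polytopes, the classical examples for its sharpness.
\end{remark}

\begin{theorem}
\label{theorem:sharp}
For all $m \geq n \geq 2$ there exists $X \in \Real^{m \times n}$ such that if $f_r(M) \leq d_r(X) \leq K f_r(M)$ for some matrix $M$ and all $r$, then $K \geq c \Lambda_{m,n}$.
\end{theorem}
\begin{proof}
For $X = X_P$, Lemma~\ref{lemma:polytope} forces $f_k(M) = 0$ and $\sigma_k(M) = f_{k-1}(M) \geq 1/K$. Then $1 \geq f_0(M) \geq \sqrt{k}/K$. It remains to find $P$ of dimension $k \geq c \Lambda_{m,n}^2$ with at most $m$ facets and $n$ vertices. Since $\Lambda_{m,n}^2 \leq n$, a segment suffices when $n < 8$. Assume that $n \geq 8$ and let $\lambda = \log_8(m) \geq 1$.

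The Cartesian product of polytopes multiplies the numbers of vertices and adds the numbers of facets. The free sum $\oplus$, which is the convex hull of copies placed in complementary subspaces, does the opposite. Set $P_0 = [-1,1]$ and $P_{i+1} = (P_i \times P_i) \oplus (P_i \times P_i)$. By induction, with $\alpha = 2^i$, the polytope $P_i$ has dimension $\alpha^2$, $4^\alpha / 2$ vertices and $8^\alpha / 4$ facets. The free sum of $u$ copies of $P_i$ has dimension $k = u \alpha^2$ and meets the size constraints whenever
\begin{equation*}
    u 4^\alpha \leq n, \quad u \alpha \leq \lambda.
\end{equation*}
If $n \leq 4\lambda$, take $\alpha = 1$ and $u = \lfloor n/4 \rfloor$, so that $k \geq n/8 \geq \Lambda_{m,n}^2/8$. If $n > 4\lambda$, let $\beta = \log_4(n/\lambda) \in (1, 3\lambda/2]$. Take the largest power of two $\alpha \leq \min\{\lambda, \beta\}$ and $u = \lfloor \lambda/\alpha \rfloor$. Both constraints hold, $\alpha \geq \beta/3$, and $k \geq \lambda \alpha / 2 \geq \lambda \beta / 6 \geq c \Lambda_{m,n}^2$.
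\end{proof}

\subsection{Trigonometric matrices}

For the converse to Theorem~\ref{theorem:convex}, we use the Rudin--Shapiro signs $\xi_0, \xi_1, \ldots \in \{\pm 1\}$. For every finite interval $I$ of nonnegative integers, they satisfy (see \cite{balister})
\begin{equation}
\label{eq:rs}
    \max_{|z| = 1} \Big| \sum_{l \in I} \xi_l z^l \Big| \leq C \sqrt{|I|}.
\end{equation}

\begin{theorem}
\label{theorem:converse}
Let $m \geq n$. For every $M \in \Real^{m \times n}$ there exists $X \in \Real^{m \times n}$ such that
\begin{equation*}
    f_r(M) \leq d_r(X) \leq C f_r(M), \quad 0 \leq r \leq n.
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $f_0(M) = 1$. Let $k = \rank(M)$ and partition $\{0, \ldots, k-1\}$ into the possibly empty intervals
\begin{equation*}
    I_\nu = \{ r : 2^{-\nu-1} < f_r^2(M) \leq 2^{-\nu} \}, \quad \nu \geq 0.
\end{equation*}
For $l \in I_\nu$, define $\tau_l > 0$ by letting $\tau_l^2$ be the mean of $\sigma_{r+1}^2(M)$ over $r \in I_\nu$. Since the singular values are nonincreasing, so are the $\tau_l$, and
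\begin{equation}
\label{eq:tau}
    \sum_{l \geq r} \tau_l^2 \geq f_r^2(M), \quad \sum_{l \in I_\nu} \tau_l^2 \leq 2^{-\nu}.
\end{equation}
With $\cas(x) = \cos(x) + \sin(x)$, set
\begin{equation*}
    X(i,j) = \sum_{l=0}^{k-1} \xi_l \tau_l \cas\Big( \frac{2\pi l i}{m} \Big) \cas\Big( \frac{2\pi l j}{n} \Big).
\end{equation*}
The identity $\cas(x) \cas(y) = \cos(x-y) + \sin(x+y)$ shows that both families of $\cas$ vectors are orthonormal with respect to the uniform weights. So the nonzero singular values of $X / \sqrt{mn}$ are the $\tau_l$, and $d_r(X) \geq f_r(M)$ by \eqref{eq:lower} and \eqref{eq:tau}.

For $r \geq k$, we have $d_r(X) = 0$. For $r \in I_\nu$, approximate $X$ with the terms $l < r$. The discarded terms from each $I_{\nu'}$, $\nu' \geq \nu$, form an interval on which $\tau_l$ is constant. By the same identity, \eqref{eq:rs} and \eqref{eq:tau}, they contribute at most $C 2^{-\nu'/2}$ to each entry. Summing over $\nu'$, we get $d_r(X) \leq C 2^{-\nu/2} \leq C f_r(M)$.
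\end{proof}

The choice $M = I_n$ produces a matrix whose distances $d_r(X)$ are of order $\sqrt{n-r}$ for all $r$. Thus Corollary~\ref{corollary:sqrt} is sharp, up to the constant, for all $a$, $r$ and $n$.

\section{Discussion}

In the shape of its error curves, the maximum norm resembles the Frobenius norm much more than the spectral norm. For an $n \times n$ matrix, the error can stay constant over about $\log^2(n)$ consecutive ranks and then vanish, but it cannot do so after a longer plateau.

Our results also put the experiments of \cite{budzinskiy} in context. The exponents of $n - r$ reported there are $1/2$ for the identity and $1$ for random uniform matrices. By Corollary~\ref{corollary:sqrt}, the first is the smallest that square matrices can have with constants independent of $n$. By Theorem~\ref{theorem:converse}, every larger exponent occurs.

Two questions remain open. Theorem~\ref{theorem:three} is sharp for $b = m = n$ and for the polytopes of Theorem~\ref{theorem:sharp}, but we do not know whether both logarithms are needed in all intermediate regimes. We have also not studied the cost of computing the approximant in Theorem~\ref{theorem:main}. Its construction clips entries and restores linear constraints, which suggests trying the alternating projections of \cite{budzinskiy} with the weights of Lemma~\ref{lemma:scaling}.

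\begin{thebibliography}{99}
\small

\bibitem{budzinskiy} S.~Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905 (2023).

\bibitem{osinsky} A.~Osinsky and N.~Zamarashkin. Pseudo-skeleton approximations with better accuracy estimates. \textit{Linear Algebra Appl.} \textbf{537} (2018).

\bibitem{alsv} N.~Alon, T.~Lee, A.~Shraibman and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. \textit{Proc. STOC} (2013).

\bibitem{alonklartag} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \textit{Proc. FOCS} (2017). arXiv:1610.00239.

\bibitem{udell} M.~Udell and A.~Townsend. Why are big data matrices approximately low rank? \textit{SIAM J. Math. Data Sci.} \textbf{1} (2019).

\bibitem{oikhberg} T.~Oikhberg. Rate of decay of $s$-numbers. \textit{J. Approx. Theory} \textbf{163} (2011).

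\bibitem{ullrich} M.~Ullrich. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098 (2026).

\bibitem{pisier2012} G.~Pisier. Grothendieck's theorem, past and present. \textit{Bull. Amer. Math. Soc.} \textbf{49} (2012).

\bibitem{poljak} S.~Poljak and J.~Rohn. Checking robust nonsingularity is NP-hard. \textit{Math. Control Signals Systems} \textbf{6} (1993).

\bibitem{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \textit{Canad. J. Math.} \textbf{12} (1960).

\bibitem{lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \textit{Studia Math.} \textbf{63} (1978).

\bibitem{vershynin} R.~Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press (2018).

\bibitem{pajor} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \textit{Proc. Amer. Math. Soc.} \textbf{97} (1986).

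\bibitem{milmanpisier} V.~Milman and G.~Pisier. Banach spaces with a weak cotype 2 property. \textit{Israel J. Math.} \textbf{54} (1986).

\bibitem{kislyakov} S.~V.~Kislyakov. On spaces with ``small'' annihilators. \textit{Zap. Nauchn. Sem. LOMI} \textbf{65} (1976).

\bibitem{pisier1978} G.~Pisier. Une nouvelle classe d'espaces de Banach v\'erifiant le th\'eor\`eme de Grothendieck. \textit{Ann. Inst. Fourier} \textbf{28} (1978).

\bibitem{schechtman} G.~Schechtman. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1376} (1989).

\bibitem{kato} T.~Kato. \textit{Perturbation Theory for Linear Operators}. Springer (1966).

\bibitem{flm} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. \textit{Acta Math.} \textbf{139} (1977).

\bibitem{balister} P.~Balister. Bounds on Rudin--Shapiro polynomials of arbitrary degree. arXiv:1909.08777 (2019).

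\end{thebibliography}

\end{document}
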